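# Nonlinear spectral density estimation for invertible linear processes with unknown heavy-tailed or irregular innovations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimation of the normalized spectral density of a causal invertible linear process is considered when the law of the i.i.d. innovations is unknown and need not have a variance, a mean or a density. The log-spectrum lies in a ball of the Besov space $B^s_{2,\infty}$, $s>1/2$. The tails satisfy a Feller-type condition, which holds under finite variance and under regular variation of index $\alpha>2/(2s+1)$. For laws with finite Fisher information, with finitely many power singularities, or with an atom, the minimax rate in probability of the integrated squared error is determined within a logarithmic factor. For tail index $\alpha\le2$ and singularity index $\beta\le2$ it is
$$n^{-2s/\{1+(\alpha\wedge\beta)(s+1/2-1/\alpha)\}},$$
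and an atom gives $n^{-2s}$. The classical exponent $2s/(2s+1)$ occurs only at $\alpha=\beta=2$. The lower bounds hold even if the law is known. One thresholding estimator, which uses neither the law nor the smoothness, attains all these rates within a logarithmic factor.

**Short title:** Spectral estimation with unknown innovations
**2020 Mathematics Subject Classification:** Primary: 62M15; Secondary: 62M10, 62C20, 62G20
**Keywords:** Linear processes; spectral density; heavy tails; non-regular models; adaptive thresholding.

## 1 Introduction

For a stationary Gaussian series, a spectral density of smoothness $s$ can be estimated with squared error of order $n^{-2s/(2s+1)}$, and no better. Golubev, Nussbaum and Zhou (2010) showed that this problem is asymptotically equivalent to a Gaussian white noise model. For non-Gaussian series, wavelet thresholding of the periodogram attains the same rate within a logarithm. Neumann (1996) proved this under cumulant conditions, and Li and Zhang (2019) proved it for linear processes with sub-Gaussian innovations. The latter regard the rate as nearly optimal by comparison with regression. This leaves two questions. What is the optimal rate for a given non-Gaussian innovation law? Can it be attained without knowing that law?

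In finite-dimensional models, non-Gaussianity can speed up estimation. This happens with infinite variance (Davis and Resnick, 1986; Davis, Knight and Liu, 1992), with positive innovations (Feigin and Resnick, 1994), and with discrete innovations (Gamboa and Gassiat, 1996). Klüppelberg and Mikosch (1993) studied periodogram estimates for stable linear processes. In regression with one-sided errors, Jirak, Meister and Reiß (2014) studied adaptation to the rate $n^{-2s/(\beta s+1)}$, which is the case $\alpha=2$ of our formula. Gruber and Jirak (2022) treated time-varying first-order autoregression with such errors. Adaptation to an unknown error law is studied by Compton and Valiant (2025) for location and by Compton and Schramm (2026) for linear regression.

In this paper we answer both questions, within logarithmic factors, for invertible filters and a class of laws containing the usual parametric families. We prove an upper bound for every law satisfying a tail condition. We prove matching lower bounds when the law has finite Fisher information, power singularities or an atom. With finite Fisher information, the sample size $n$ in the classical rate is replaced by $a_n^2$, where $a_n$ is the norming constant for sums of innovations. When a singularity dominates, the rate depends jointly on the singularity and the tails.

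The periodogram serves only as a starting point. Our estimator then repeatedly thresholds the Fourier coefficients of the log-spectrum, filters the data, locates the most informative feature of the residual distribution, and uses it to refine every coefficient. We borrow soft thresholding from Donoho (1995), iterated thresholding from sparse recovery (Blumensath and Davies, 2009), and residual scores from adaptive estimation (Kreiss, 1987). Gaussian smoothing of an irregular law is used as in Gupta et al. (2022), and square roots of local frequencies are compared as in Compton and Valiant (2025). The main difficulty is that up to nearly $n$ coefficients are uncertain at once, and their errors blur the feature used to estimate them.

Section 2 introduces the model and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs.

## 2 Preliminaries

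### 2.1 Linear processes

We observe $X_1,\dots,X_n$ from
$$X_t=\sum_{j\ge0}\varphi_jZ_{t-j},\qquad \varphi(z)=\sum_{j\geq 0}\varphi_jz^j=\exp\Big(\sum_{j\ge1}\theta_jz^j\Big),\tag{2.1}$$
where the $Z_t$ are i.i.d. copies of a non-degenerate variable $Z$. Thus the filter is causal and invertible. The target is
$$f(w)=\frac{|\varphi(e^{-\mathbf iw})|^2}{2\pi}=\frac1{2\pi}\exp\Big(2\sum_{j\ge1}\theta_j\cos jw\Big).\tag{2.2}$$
This is the spectral density when $\operatorname{Var}Z=1$, and it remains defined when the variance is infinite.

### 2.2 Spectral density function spaces

Throughout, $s>1/2$, $M>0$ and $q_0=2/(2s+1)<1$. The parameter space is
$$\Theta=\Big\{\theta:\ \sum_{j\ge N}\theta_j^2\le M^2N^{-2s}\text{ for all }N\ge1\Big\}.$$
This is a ball of $B^s_{2,\infty}$ for $\ln(2\pi f)$. That space contains the Sobolev and Hölder spaces of order $s$.

### 2.3 Innovation laws

The tails are described by
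$$Q(x)=E\min(1,Z^2/x^2),\qquad pQ(a_p)=1,$$
where the second equation defines $a_p$ for large real $p$. Note that $Q(x)$ is non-increasing and $x^2Q(x)$ is non-decreasing.

**A1:** For some $\gamma_0>q_0$ and $C<\infty$, $Q(kx)\le Ck^{-\gamma_0}Q(x)$ for all $k,x\ge1$.

This is a quantitative form of the stochastic compactness condition of Feller (1967). It holds under finite variance, and for regularly varying tails of index greater than $q_0$.

We say that $Z$ has *tail index* $\alpha$ if $Q(x)\asymp x^{-\alpha}$ for $x\geq1$. Finite variance gives $\alpha=2$, and $P(|Z|>x)\asymp x^{-\alpha}$ gives index $\alpha$ when $\alpha<2$. Then **A1** reads $s>1/\alpha-1/2$. Without this inequality, (2.1) diverges for some $\theta\in\Theta$.

Irregularity is described by two moduli. Let $H(\tau)$ be the supremum over $|y|\le\tau$ of the Hellinger distance $\{\int(\sqrt{dP}-\sqrt{dP'})^2\}^{1/2}$ between the laws of $Z$ and $Z+y$. Put
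$$\psi_{\tau,x}(z)=e^{-(z-x)^2/(2\tau^2)},\qquad A_\tau(x)=\{E\psi_{\tau,x}(Z)\}^{1/2},$$
$$B(\tau)=\tau\sup_x|A_\tau'(x)|,\qquad \underline B(\tau)=\inf_{\tau'\ge\tau}B(\tau').$$
The Cauchy–Schwarz inequality gives $B\le1$.

The next assumption is used only to show that our bounds match. It describes singularities of the kind studied by Ibragimov and Has'minskii (1981). Write $z_+^r=z^rI(z>0)$.

**A2:** $Z$ has a density $g$ with
$$\sqrt{g(x)}=u_0(x)+\sum_{i=1}^kc_i\{\varepsilon_i(x-x_i)\}_+^{(\beta_i-1)/2}e^{-(x-x_i)^2}.$$
Here $u_0$ is absolutely continuous, $u_0,u_0'\in L^2$, $c_i\ne0$, $\varepsilon_i=\pm1$ and $0<\beta_i\le2$. The triples $(x_i,\varepsilon_i,\beta_i)$ are distinct, and $\varepsilon_i=1$ when $\beta_i=1$.

The *singularity index* is $\beta=\min_i\beta_i$. A jump has index 1. The case $k=0$ is that of finite Fisher information, and there we set $\beta=2$.

### 2.4 Thresholding estimator

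Let $n$ be large, $L=\ln n$, $\lambda=L^3$ and $m=\lfloor n/L^5\rfloor$. Put $Y_t=X_t-X_{t+m}$ for $1\le t\le m$, and $Y_t=0$ otherwise. The pilot estimator is
$$\tilde\theta_j=\frac1{2\pi}\int_{-\pi}^\pi\ln\check f(w)\cos jw\,dw,\quad j\le m,\qquad \check f(w)=\sum_{|k|\le\exp(L^{2/3})}\sum_tY_tY_{t+k}e^{\mathbf ikw}.\tag{2.3}$$
If $\check f$ is not positive, set $\tilde\theta=0$.

Cut the observations after time $2m$ into consecutive blocks of length $4m$. Within a block, number the times $1,\dots,4m$, and let a bar denote the average over $3m<t\le4m$.

We make one *run* for each $q\in\{1/\lceil L\rceil,2/\lceil L\rceil,\dots,1\}$. All runs go through the same blocks. A run starts from (2.3) and $\delta=e^{-\sqrt L}$. It repeats the following *stage*, using the next $1+\lceil L^2\rceil$ blocks each time.

*Step 1 (thresholding).* Put $\hat\theta_j=\operatorname{sign}(\tilde\theta_j)(|\tilde\theta_j|-\delta)_+$ for $j\le m$, and $\hat\theta_j=0$ for $j>m$. Stop if $\delta^{-q}>mL^{-22}$. Otherwise expand $\exp(-\sum_j\hat\theta_jz^j)=\sum_k\kappa_kz^k$ and form the residuals $e_t=\sum_{k=0}^m\kappa_kX_{t-k}$.

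*Step 2 (selection).* From the first block compute
$$\hat Q(x)=\overline{\min(1,e_t^2/x^2)},\qquad \hat A_\tau(x)=\big\{\overline{\psi_{\tau,x}(e_t)}\big\}^{1/2}.$$
A scale $\tau=2^i\delta$, with integer $0\le i\le L^2$, is *admissible* if $\delta^{-q}\hat Q(\tau/\delta)\le L^{-20}$. Over admissible $\tau$ and $x\in(\tau/\lambda)\mathbb Z$ with $|x|\le e^{L^2}\tau$, maximize the absolute value of
$$\hat J(\tau,x)=\lambda\,\hat Q^{1/2}(\tau/\delta)\{\hat A_\tau(x)-\hat A_\tau(x+\tau/\lambda)\}.$$
Stop if no scale is admissible or the maximum is below $L^5m^{-1/2}$. Otherwise keep a maximizer $(\tau,x)$ and the sign $\varsigma$ of $\hat J(\tau,x)$.

*Step 3 (voting).* Put
$$b=\frac{\tau}{\lambda\delta},\qquad \chi(z)=\operatorname{sign}(z)\big(1-\big||z|/b-1\big|\big)_+,\qquad u_j=\tilde\theta_j-\hat\theta_j.$$
In each remaining block, and for each $j\le m$, compute the empirical covariance $T_j$ over $3m<t\le 4m$ of $\psi_{\tau,x}(e_t-u_je_{t-j})$ and $\chi(e_{t-j})$. Let $\sigma_j\in\{-1,1\}$ be the majority value of $\varsigma\operatorname{sign}T_j$ over these blocks. Replace $\tilde\theta_j$ by $\tilde\theta_j+\sigma_j\delta/4$, and then $\delta$ by $3\delta/4$.

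A run has $O(L^2)$ stages, so there are enough blocks. On stopping, it returns the current $\hat\theta$, denoted by $\hat\theta^{(q)}$, and the radius $R_q=L\delta^{1-q/2}$. Let $f^{(q)}$ be the corresponding function (2.2).

Finally, let $\hat q$ be the least grid value such that
$$\|\hat\theta^{(q)}-\hat\theta^{(q')}\|_2\le R_q+R_{q'}\quad\text{for all }q,q'\ge\hat q.$$
Choose $\check q\ge\hat q$ with the smallest radius. Our estimator $\hat f$ is the pointwise median of $f^{(\check q)}$, $f^{(1)}/2$ and $2f^{(1)}$. All ties are broken by a fixed rule.

Below, $c,C,K$ are positive constants that may depend on $s$, $M$ and the law of $Z$, but not on $n$ or $\theta$.

## 3 Main results and discussions

For a positive, bounded, non-decreasing function $\omega$, define
$$\mathcal I_\omega(p)=\sup_{b\ge a_p}\omega^2\big(b\,p^{-s-1/2}\big)Q(b),\qquad p_n(\omega)=\sup\{p:\ n\mathcal I_\omega(p)\ge1\}.\tag{3.1}$$

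**Theorem 3.1** *Under* **A1** *there is $K$ such that*
$$\sup_{\theta\in\Theta}P\Big\{\int_{-\pi}^\pi(\hat f-f)^2>(\ln n)^Kp_n(\underline B)^{-2s}\Big\}\to0.$$
*Moreover, $p_n(\underline B)^{-2s}=O(a_n^{-4s/(2s+1)})=O(n^{-2s/(2s+1)})$.*

**Theorem 3.2** *Assume* **A1**, *and let $f^*$ range over all estimators, including those that use $s$, $M$ and the law of $Z$. Then*
$$\inf_{f^*}\sup_{\theta\in\Theta}P\Big\{\int_{-\pi}^\pi(f^*-f)^2>r_n\Big\}\to1$$
*for $r_n=cn^{-2s}$. If $Z$ has a density in $L^r$ for some $r>1$, the same holds for $r_n=(\ln n)^{-K}p_n(H)^{-2s}$ with some $K$.*

**Theorem 3.3** *Assume* **A1**. *In the following cases, both bounds equal the stated rate within a power of $\ln n$.*

1. *If $Z$ has an atom, the rate is $n^{-2s}$.*
2. *Under* **A2**, *the rate is $p_n(\omega_\beta)^{-2s}$, where $\omega_\beta(\tau)=(1\wedge\tau)^{\beta/2}$. For $\beta=2$, and in particular for finite Fisher information, it is $a_n^{-4s/(2s+1)}$.*
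3. *Under* **A2** *with tail index $\alpha$, the rate is*
$$n^{-2s/\{1+(\alpha\wedge\beta)(s+1/2-1/\alpha)\}}.\tag{3.2}$$

**Remark 3.1** Formula (3.1) can be read as follows. Accuracy $p^{-s}$ requires about $p$ coefficients, each to within $\delta=p^{-s-1/2}$. After an innovation of size $b$, an error $\delta$ in one coefficient shifts a later residual by $b\delta$. This yields information $\omega^2(b\delta)$, with weight $Q(b)$. Meanwhile the errors in the other coefficients blur each residual by about $a_p\delta$, which explains the restriction $b\ge a_p$. The blur depends on the tails. This is why (3.2) still depends on $\alpha$ when $\beta<\alpha$.

**Remark 3.2** Uniform and Bernoulli innovations are sub-Gaussian. Thus, for invertible filters, the rate of Li and Zhang (2019) can be improved by a power of $n$ within their own innovation assumption. Their theorem also covers non-invertible filters, Besov spaces with integrability index below 2, and expected loss, which we do not treat. We do not determine the exact logarithmic factors, and we do not claim that Theorems 3.1 and 3.2 match outside Theorem 3.3.

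## 4 Implementation and examples

Only polynomially many points have to be examined in Step 2, since a point farther than $L\tau$ from every residual cannot reach the threshold. No search over filters is involved. The powers of $L$ were chosen for the proofs and are too conservative for practical sample sizes.

Table 1 lists consequences of Theorem 3.3, valid for $s>\max(1/2,1/\alpha-1/2)$.

**Table 1:** Exponents $\varrho$ of the minimax rate $n^{-\varrho}$

| Innovations | $\varrho$ |
|---|---|
| Gaussian, Laplace, Student with finite variance | $2s/(2s+1)$ |
| Uniform, exponential | $2s/(s+1)$ |
| Gamma or Weibull with shape $\beta<2$ | $2s/(\beta s+1)$ |
| Student with $\alpha<2$ degrees of freedom, including Cauchy | $4s/\{\alpha(2s+1)\}$ |
| Pareto with index $\alpha\le1$ | $4s/\{\alpha(2s+1)\}$ |
| Pareto with index $1<\alpha<2$ | $2s/(s+3/2-1/\alpha)$ |
| Bernoulli, Poisson | $2s$ |

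## 5 Proofs

To prove Theorem 3.1, we show that every run with $q\ge q_0$ preserves the inequality
$$\max_{j\le m}|\tilde\theta_j-\theta_j|\le\delta.\tag{5.1}$$
Lemma 5.3 starts the induction. Lemmas 5.4, 5.6 and 5.7 treat the three steps of a stage. We assume **A1** throughout and begin with some preparation.

Fix $\gamma\in(q_0,1\wedge\gamma_0)$ and put $\Psi(u)=\min(u^2,|u|^\gamma)$. Then
$$\Psi(u)\le C\sum_{i\ge0}2^{i\gamma}\min(1,4^{-i}u^2).\tag{5.2}$$

**Lemma 5.1** *(a) $E\Psi(Z/x)\le CQ(x)$ for $x\ge1$. For large $x$, $EZ^2I(|Z|\le x)\ge cx^2Q(x)$.*

*(b) $\mathcal I_\omega$ is non-increasing, and $\mathcal I_\omega(kp)\le Ck^{-\gamma/2}\mathcal I_\omega(p)$ for $k\ge1$ and large $p$.*

*(c) $\underline B(\tau)>0$ for all $\tau>0$. If $Z$ has an atom, then $\inf_\tau B(\tau)>0$.*

**Proof:** (a) The first claim follows from (5.2) and **A1**. In particular $E|Z|^\gamma<\infty$. For a fixed large $k$, **A1** gives
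$$2Q(x)\le Q(x/k)\le k^2x^{-2}EZ^2I(|Z|\le x)+Q(x),$$
which proves the second claim.

(b) Monotonicity is clear. Since $x^2Q(x)$ is non-decreasing, $a_{kp}\ge\sqrt k\,a_p$. Given $b\ge a_{kp}$, use $b/\sqrt k$ in the supremum defining $\mathcal I_\omega(p)$, and apply **A1**.

(c) Suppose $A_\tau^2(x)\ge v$. Since $\int A_\tau^2=\sqrt{2\pi}\tau$, some point within $11\tau/v$ of $x$ has $A_\tau^2\le v/4$. Hence $B(\tau)\ge v^{3/2}/22$. Now $\sup_xA_\tau^2(x)$ is positive, non-decreasing in $\tau$, and at least the mass of any atom. ∎

For $0<\delta\le1$ write $p=\delta^{-q_0}$, so that $p\delta^2=p^{-2s}$. Call a sequence $h$ *small* if
$$\sum_k|h_k|^r\le Cp\delta^r\qquad\text{for }r=\gamma\text{ and }r=2.$$
Smallness is preserved by sums and by convolution with sequences bounded in $\ell^\gamma$.

**Lemma 5.2** *Let $h$ be small, let $V_k=Z_k-Z_k'$ for an independent copy $(Z'_k)$, and let $\mu$ be a median of $S=\sum h_kZ_k$. Then $|\mu|^\gamma\le Cp\delta^\gamma$ and, for $x\ge\delta$,*
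$$\sum_kE\Psi\Big(\frac{h_kV_k}x\Big)+E\Psi\Big(\frac{\sum_kh_kV_k}x\Big)+E\Psi\Big(\frac{S-\mu}x\Big)\le CpQ(x/\delta).$$

**Proof:** The first claim follows from $|\mu|^\gamma\le2E|S|^\gamma$. For the second, by (5.2) and **A1** we may replace $\Psi(u)$ by $\min(1,u^2)$. The first term is then bounded using
$$Q(x/|h_k|)\le C\{|h_k/\delta|^2+|h_k/\delta|^\gamma\}Q(x/\delta).$$
The second term is at most the first, by Jensen's inequality conditionally on $(|V_k|)$. The third is at most twice the second, by the weak symmetrization inequality. ∎

Let $\bar\varphi$ be the coefficient sequence of $\exp(\sum|\theta_j|z^j)$, which dominates $|\varphi_j|$. For $v\geq0$,
$$\|v^{*k}I_{[N,\infty)}\|_2\le k\|v\|_1^{k-1}\|vI_{[N/k,\infty)}\|_2.$$
This and Hölder's inequality on dyadic blocks give, uniformly on $\Theta$,
$$\sum_{j\ge N}\big(|\theta_j|^r+\bar\varphi_j^{\,r}\big)\le C_rN^{1-r/q_0},\qquad q_0<r\le2.\tag{5.3}$$
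In particular, the tails of $\theta$ and $\bar\varphi$ beyond lag $p$ are small.

**Lemma 5.3** *The pilot satisfies (5.1) with $\delta=e^{-\sqrt L}$, with probability tending to one uniformly on $\Theta$.*

**Proof:** Put $U_t=Z_t-Z_{t+m}$, $U^0=UI_{[1,m]}$ and $R=Y-\varphi*U^0$. Cut $\varphi$ into dyadic pieces up to lag $m$, and into pieces of length $m$ after that. A piece $\varphi'$ contributes to $R$ a sum of variables $U_t$ times vectors of norm at most $\|\varphi'\|_2$. There are at most $2k$ such terms if the piece lies in $[0,k]$, and at most $3m$ if it has length $m$. By (5.3) and Hölder's inequality,
$$E\|R\|_2^\gamma\le CL(1+m^{1-s\gamma}).$$
Since $1/\gamma-s<1/2$, we get $\|R\|_2=O_P(m^{1/2-c})$. Also $\|U^0\|_2^2\ge cm$ with probability tending to one.

The variables $U_1,\dots,U_m$ are i.i.d. and symmetric. By symmetry and exchangeability, $\hat r_i=\sum_tU^0_tU^0_{t+i}/\|U^0\|_2^2$ satisfies $E\hat r_i^2\le1/(m-1)$ for $i\ne0$, where $0/0=0$. Let $r_k$ be the Fourier coefficients of $2\pi f$. Uniformly in $k$,
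$$\frac{\sum_tY_tY_{t+k}}{\|U^0\|_2^2}=r_k+\sum_{i\ne0}r_{k-i}\hat r_i+O_P(m^{-c}).$$
With $N=\exp(L^{2/3})$, (5.3) now gives
$$\sup_w\big|\check f(w)/\|U^0\|_2^2-2\pi f(w)\big|=O_P(Nm^{-c}+N^{1/2-s})=o_P(e^{-\sqrt L}).$$
Since $f$ is bounded away from zero, we may take logarithms. The factor $\|U^0\|_2^2$ does not affect (2.3). ∎

Call a stage *regular* if $q\ge q_0$ and (5.1) holds at its start. The stopping rule gives $p\le m$ and $n^{-C}\le\delta\le e^{-\sqrt L}$ in such a stage. Thus $p\delta^\gamma$ and $1/p$ are at most $e^{-c\sqrt L}$, and absorb any power of $L$.

For a scale $\tau\ge\delta$ put $\rho_i=Q(2^i\tau/\delta)$, $\rho=\rho_0$, $\epsilon=(1-\gamma)/2$ and
$$\Omega(y)=\sum_{i\ge0}2^{-\epsilon i}\frac\rho{\rho_i}\Psi\Big(\frac y{2^i\tau}\Big),\qquad\vartheta=L^8p\rho.$$
Since $\rho/\rho_i\le4^i$,
$$\Psi(y/\tau)\le\Omega(y)\le Cy^2/\tau^2,\qquad\Omega(y+y')\le4\Omega(y)+4\Omega(y').\tag{5.4}$$
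Within a block, $\mathcal F_t$ is the $\sigma$-field generated by the innovations up to time $t$. The filter $\kappa$ is $\mathcal F_0$-measurable.

**Lemma 5.4** *In a regular stage, $\theta-\hat\theta$ is small. Moreover, $e_t=Z_t+\sum_{k\ge1}h_kZ_{t-k}$, where $h$ is small and $h_j=\theta_j-\hat\theta_j+o(\delta)$ uniformly in $j\le m$.*

*Let $\mu=o(1)$ be the median associated with the fixed sequence $h$ in Lemma 5.2. Put $\zeta_t=Z_t+\mu$ and $y_t=e_t-\zeta_t$. With probability tending to one, for all regular stages, blocks and scales in Step 2, both*
$$\frac1m\sum_{t=2m+1}^{4m}\Omega(y_t)\tag{5.5}$$
*and its conditional expectation given $\mathcal F_0$ are at most $\vartheta$.*

**Proof:** Put $v=\theta-\hat\theta$. Soft thresholding gives $|\hat\theta_j|,|v_j|\le|\theta_j|$ for all $j$, and $|v_j|\le2\delta$ for $j\le m$. So $v$ is small by (5.3). In convolution notation,
$$h=(e^v-1)-(\kappa I_{(m,\infty)})*\varphi.$$
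Both terms are small, since $|\kappa_k|\le\bar\varphi_k$. For $j\le m$, we have $|h_j-v_j|\le C\|v\|_2^2\le Cp\delta^2=o(\delta)$.

The filter depends on the innovations before the block. To remove this dependence, replace $Z_t$, $t\le0$, by independent copies, keeping $\kappa$ and $\mu$ fixed. This turns $y_t$ into a variable $y_t'$ to which Lemma 5.2 applies conditionally on $\mathcal F_0$. The difference satisfies
$$|y_t-y_t'|^\gamma\le\sum_{k=0}^m\bar\varphi_k^\gamma|D_{t-k}|^\gamma,\qquad D_u=\sum_{i\ge u}\varphi_i(Z_{u-i}-Z_{u-i}').$$
For $t>2m$ we have $t-k>m\ge p$, so Lemma 5.2 applies to every $D_{t-k}$.

The function $\Psi(u)$ is comparable to a convex function of $|u|^\gamma$, and the weights $\bar\varphi_k^\gamma$ are deterministic with bounded sum. By Jensen's inequality, the expectation of $\Psi(y_t/x)$ on the event that the stage is regular is at most $CpQ(x/\delta)$, for $x\ge\delta$. Hence that of $\Omega(y_t)$ is at most $Cp\rho$. There are $O(L^7)$ combinations of run, stage, block and scale, so Markov's inequality completes the proof. ∎

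The next lemma controls $A_\tau$ without any assumption on a density. Define
$$d(y)=4\sum_{i\ge0}2^{-i/2}\Big(\frac\rho{\rho_i}\Big)^{1/2}\min\Big(1,\frac{|y|}{2^i\tau}\Big),\qquad d_0(y)=\min\big(|y/\tau|,|y/\tau|^\gamma\big).$$

**Lemma 5.5** *Suppose $B(2^i\tau)\le\Lambda(\rho/\rho_i)^{1/2}$ for all $i\ge0$.*

*(a) We have $|A_\tau(x+y)-A_\tau(x)|\le\Lambda d(y)$, $d^2\le C\Omega$ and*
$$\{d(y)+d^2(y)\}\,d_0(y')\le C\{\Omega(y)+\Omega(y')\}.\tag{5.6}$$

*(b) If $\Lambda\ge1/n$ and $\tau|A_\tau'(x^*)|\ge\Lambda/5$, then $A_\tau(x^*)\ge\Lambda/(5L)$ and*
$$|(A_\tau^2)''(x)|\le CL^2A_\tau(x^*)\Lambda/\tau^2,\qquad|x-x^*|\le\tau.$$
*Moreover, $A_\tau'(x)=(1+o(1))A_\tau'(x^*)$ for $|x-x^*|\le\tau/\lambda$.*

**Proof:** (a) The function $v_\tau=\tau^{-1/2}A_\tau$ has Lipschitz constant $B(\tau)\tau^{-3/2}$. For a standard normal $N$, $v_{2\tau}^2(x)=Ev_\tau^2(x+\sqrt3\tau N)$. Minkowski's inequality gives $|v_{2\tau}-v_\tau|\le\sqrt3B(\tau)\tau^{-1/2}$. Use this at $x$ and $x+y$ until the scale first reaches $|y|$, and then use the Lipschitz bound. This proves the first claim.

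By Cauchy–Schwarz and $1-\epsilon=\gamma+\epsilon$,
$$d^2(y)\le C\sum_i2^{-(\gamma+\epsilon)i}\frac\rho{\rho_i}\min\Big(1,\frac{y^2}{4^i\tau^2}\Big).$$
Thus $d^2(y)(1+|y/\tau|^\gamma)\le C\Omega(y)$. Treating $|y|\le\tau$ and $|y|>\tau$ separately gives (5.6) for $y'=y$. The general case follows by monotonicity in $|y|$ and $|y'|$.

(b) Differentiate $A_\tau^2$, split the expectation at $|Z-x|=L\tau$, and apply Cauchy–Schwarz to the outer part. This gives $2\tau|A_\tau'|\le LA_\tau+Le^{-L^2/4}$, and so the first claim. Consequently
$$|(A_\tau^2)'(x)|\le CLA_\tau(x^*)\Lambda\tau^{-1}(1+|x-x^*|/\tau).\tag{5.7}$$
Take a Schwartz function whose Fourier transform equals one on $[-1,1]$, and let $k$ be its dilation to width $\tau/L$ with the same integral. The Fourier transform of $A_\tau^2$ is bounded by $\sqrt{2\pi}\tau e^{-\tau^2\xi^2/2}$. Hence
$$(A_\tau^2)''=(A_\tau^2)'*k'+O(\tau^{-2}e^{-L^2/4}),$$
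and (5.7) proves the second claim. Within distance $\tau/\lambda$ of $x^*$, the relative changes of $A_\tau$ and $(A_\tau^2)'$ are therefore $O(L^2/\lambda)$. This proves the last claim. ∎

Let $J$ be the supremum of $B(\tau)Q^{1/2}(\tau/\delta)$ over all $\tau=2^i\delta$ at or above the least admissible scale, with no upper limit on $i$. At each admissible scale, Lemma 5.5 applies with $\Lambda=J/\sqrt\rho$.

**Lemma 5.6** *With probability tending to one, the following holds in every regular stage that reaches Step 2. For all scales in that step,*
$$\hat Q^{1/2}(\tau/\delta)=(1+o(1))\sqrt\rho+O(Lm^{-1/2}).\tag{5.8}$$
*If some scale is admissible and $J\ge2L^5m^{-1/2}$, the run continues. Whenever it continues, $J\ge L^5m^{-1/2}/2$, and the selected values satisfy*
$$\vartheta\le CL^{-12},\qquad-\varsigma\,\tau A_\tau'(x-\mu)\ge\Lambda/5.\tag{5.9}$$

**Proof:** Let $W_1,\dots,W_m\in[0,1]$ be adapted, with conditional means $G_t$. The inequality of Freedman (1975) gives
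$$P\Big\{\Big|\sum(W_t-G_t)\Big|\ge z,\ \sum G_t\le v\Big\}\le2e^{-z^2/(2v+2z/3)}.$$
Apply it for $v=1,\dots,m$. Outside an event of probability $e^{-2L^2}$, the square roots of the averages of $W_t$ and $G_t$ differ by at most $CLm^{-1/2}$. We may use this simultaneously for all runs, stages and grid points.

Apply it first to $\min(1,\delta^2Z_t^2/\tau^2)$. Since $\mu=o(1)$ and
$$\overline{\min(1,\delta^2y_t^2/\tau^2)}\le\delta^\gamma\vartheta=o(\rho),$$
Minkowski's inequality gives (5.8). As $p\le\delta^{-q}\le mL^{-22}$, admissible scales satisfy $p\rho\le CL^{-20}$. This is the first part of (5.9).

Apply it next to $\psi_{\tau,x}(e_t)$, whose conditional mean is $A_\tau^2(x-\mu-y_t)$. Lemmas 5.4 and 5.5(a) give
$$|\hat A_\tau(x)-A_\tau(x-\mu)|\le C\big(JL^4\sqrt p+Lm^{-1/2}\big).$$
Put $J(\tau,x)=\lambda\sqrt\rho\,\{A_\tau(x-\mu)-A_\tau(x-\mu+\tau/\lambda)\}$, so that $|J(\tau,x)|\le J$. Since $p\hat Q\le L^{-20}$ at admissible scales,
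$$\hat J(\tau,x)=J(\tau,x)+o(J)+O(L^4m^{-1/2}).\tag{5.10}$$

Suppose $J\ge m^{-1/2}$. By **A1**, the supremum defining $J$ is attained at some $i\le L^2$. At that scale let $x^*$ maximize $|A_\tau'|$. Lemma 5.5(b) gives $P(|Z-x^*|\le L\tau)\ge n^{-3}$, so $|x^*|\le L\tau+n^C$. Thus $x^*+\mu$ lies within the range of the grid, and the same lemma gives $\max|J(\tau,x)|=(1+o(1))J$.

With (5.10), this proves the claims about continuation. It also shows that, if the run continues, the selected pair has $\varsigma J(\tau,x)\ge J/2$. The mean value theorem and Lemma 5.5(b) give the second part of (5.9). ∎

**Lemma 5.7** *Consider a voting block of a regular stage. Suppose that the conclusions of Lemma 5.6 hold in this stage, and that the conditional expectation of (5.5) is at most $\vartheta$ in this block. If $|\theta_j-\tilde\theta_j|>\delta/2$, then, for large $n$,*
$$P\{\varsigma\operatorname{sign}T_j=\operatorname{sign}(\theta_j-\tilde\theta_j)\mid\mathcal F_0\}\ge3/4.$$

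**Proof:** We work conditionally on $\mathcal F_0$, and write $\mathbb E$ for the expectation averaged over $3m<t\le4m$. All bounds are uniform in $j$.

The number $\eta=h_j-u_j$ has the sign of $\theta_j-\tilde\theta_j$, and $\delta/4\le|\eta|\le2\delta$. We have
$$e_t-u_je_{t-j}=\zeta_t+r_t^+,\qquad r_t^+=r_t+\eta\zeta_{t-j},\qquad r_t=y_t-h_j\zeta_{t-j}-u_jy_{t-j}.$$
The variable $r_t$ is $\mathcal F_{t-1}$-measurable and does not involve $Z_{t-j}$. Let $\zeta$ have the law of $\zeta_t$. By (5.4) and Lemma 5.1(a),
$$E\Omega(\eta\zeta)\le C\rho,\qquad\mathbb E\{\Omega(y_{t-j})+\Omega(r_t)+\Omega(r_t^+)\}\le C\vartheta.\tag{5.11}$$

Put $G(y)=A_\tau^2(x-\mu-y)$ and $A=G^{1/2}(0)$. By (5.9) and Lemma 5.5, we have $\Lambda\le5\min(1,LA)$, $\varsigma G'(0)\asymp A\Lambda/\tau$ and
$$|G(y)-G(0)|\le CLA\Lambda\{d(y)+d^2(y)\},\qquad G(y)\le CA^2\{1+L^2\Omega(y)\},\tag{5.12}$$
$$|G'(y)-G'(0)|\le CL^2A\Lambda\tau^{-1}\Omega^{1/2}(y).\tag{5.13}$$
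For (5.13), use the second derivative when $|y|\le\tau$, and $|G'(y)|\le2\Lambda\tau^{-1}\{A+\Lambda d(y)\}$ otherwise.

*The signal.* Put $\rho_b=Q(b)\in[\rho,\lambda^2\rho]$ and $\zeta^b=\zeta I(|\zeta|\le2b)$. Since $\rho\le1/p$, we have $b\to\infty$. Also $E\chi^2(\zeta)\le C\rho_b$. We claim that
$$\operatorname{Cov}\{\zeta^b,\chi(\zeta)\}\asymp b\rho_b.$$
Under finite variance, $b$ times this covariance tends to $\operatorname{Var}Z$. Under infinite variance, $(E|\zeta^b|)^2=o(E(\zeta^b)^2)$, and Lemma 5.1(a) proves the claim. Define
$$S=G'(0)\,\eta\operatorname{Cov}\{\zeta^b,\chi(\zeta)\},\qquad N=A(\rho_b/m)^{1/2}.$$
Then $S$ has sign $\varsigma\operatorname{sign}\eta$, and
$$|S|\asymp A\Lambda\rho_b/\lambda,\qquad N/|S|\le C\lambda/(J\sqrt m)\to0.$$
It suffices to prove $T_j=S+o_P(|S|)$.

Write
$$F_t=G(r_t^+)-G(0),\qquad\xi_t=\psi_{\tau,x}(\zeta_t+r_t^+)-G(r_t^+),$$
$$\chi_t=\chi(\zeta_{t-j})-E\chi(\zeta),\qquad\Delta_t=\chi(e_{t-j})-\chi(\zeta_{t-j}).$$
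The $\xi_t$ are martingale differences with conditional variances at most $G(r_t^+)$, and
$$T_j=\overline{F_t\chi_t}+\overline{F_t\Delta_t}+\overline{\xi_t(\chi_t+\Delta_t)}-\overline{(\xi_t+F_t)}\cdot\overline{(\chi_t+\Delta_t)}=:I_1+I_2+I_3-I_4.$$

*The term $I_2$.* From $|\Delta_t|\le2\min(1,|y_{t-j}|/b)$ and $\tau/b=\lambda\delta$ we get
$$|\Delta_t|\le2(\lambda\delta)^\gamma d_0(y_{t-j}),\qquad\Delta_t^2\le4(\lambda\delta)^\gamma\Omega(y_{t-j}).$$
By (5.6), (5.11) and (5.12),
$$\mathbb E|F_t\Delta_t|\le CLA\Lambda(\lambda\delta)^\gamma\vartheta\le CA\Lambda\rho\,L^{12}p\delta^\gamma=o(|S|).\tag{5.14}$$

*The term $I_3$.* If $|\zeta_{t-j}|\le2b$, then $\Omega(\eta\zeta_{t-j})\le C\lambda^{-2}$. Otherwise $\chi_t^2\le C\rho_b$. Since $r_t$ and $\chi_t$ are independent, (5.11) and (5.12) give $\mathbb EG(r_t^+)\chi_t^2\le CA^2\rho_b$. By (5.14),
$$\mathbb EG(r_t^+)\Delta_t^2\le A^2\mathbb E\Delta_t^2+2\mathbb E|F_t\Delta_t|\le CA^2\rho_b.$$
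Orthogonality of martingale differences now gives $I_3=O_P(N)$.

*The term $I_4$.* Since $m^{-1/2}\le\Lambda\sqrt\vartheta$, its first factor is $O_P(LA\Lambda\sqrt\vartheta)$. Its second factor is $O_P\{(\rho_b/m)^{1/2}+(\lambda\delta)^\gamma\sqrt\vartheta\}$. By the calculation in (5.14), $I_4=O_P(N)+o_P(|S|)$.

*The term $I_1$.* Split $F_t=R_t+\{G(r_t^+)-G(r_t)\}$, where $R_t=G(r_t)-G(0)$. Let $\partial_tW$ denote $W$ minus its integral over $Z_{t-j}$. Since $R_t$ does not involve $Z_{t-j}$ and $\chi_t$ is centered,
$$E(R_t\chi_tR_u\chi_u)=E\{(\partial_uR_t)\chi_t\,(\partial_tR_u)\chi_u\},\qquad t\ne u.$$
Here $\partial_uR_t$ is independent of $\chi_t$. Therefore
$$E\big(\overline{R_t\chi_t}\big)^2\le\frac{C\rho_b}m\,\mathbb E\Big\{R_t^2+\sum_u(\partial_uR_t)^2\Big\}\le\frac{C\rho_b\Lambda^2\vartheta}m\le CN^2.$$
The middle inequality uses $|G(y)-G(y')|\le2\Lambda d(y-y')$, (5.11), and Lemma 5.2 applied to the small coefficient sequence of $r_t$.

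It remains to treat $\{G(r_t^+)-G(r_t)\}\chi_t$. The event $|\zeta_{t-j}|>2b$ has probability at most $C\rho_b$. On this event, $|\chi_t|\le C\sqrt{\rho_b}$ and
$$|G(r_t^+)-G(r_t)|\le\Lambda d(\eta\zeta_{t-j})\{2G^{1/2}(r_t)+\Lambda d(\eta\zeta_{t-j})\}.$$
By independence, its contribution has absolute mean at most $C\sqrt{\rho_b}(A\Lambda\rho_b+\Lambda^2\rho)=o(|S|)$.

On the complementary event, $|\eta\zeta_{t-j}|\le4\tau/\lambda$. By (5.13) and independence, replacing the increment by $G'(0)\eta\zeta_{t-j}^b$ causes an error of absolute mean at most
$$C|S|L^2(\sqrt\vartheta+1/\lambda)=o(|S|).$$
Finally, $G'(0)\eta\,\overline{\zeta_{t-j}^b\chi_t}$ is an i.i.d. average with mean $S$ and standard deviation $O(N)$. Thus $I_1=S+o_P(|S|)$. ∎

**Proof of Theorem 3.1.** By Lemma 5.7 and the Azuma–Hoeffding inequality, the probability that at least half the blocks of a given vote satisfy the hypotheses of that lemma and yet vote wrongly is at most $e^{-L^2/8}$. This permits a union bound over all $j$, stages and runs.

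If $|\theta_j-\tilde\theta_j|\le\delta/2$, either vote leaves an error of at most $3\delta/4$. Otherwise the correct vote does so. By Lemmas 5.3, 5.4 and 5.6 and induction, with probability tending to one all stages of all runs with $q\ge q_0$ are regular. For these runs, Lemma 5.4 gives
$$\|\hat\theta^{(q)}-\theta\|_2\le R_q,\qquad\|\hat\theta^{(q)}-\theta\|_1=o(1).$$

Let $q^*$ be the least grid value at or above $q_0$. Then $\hat q\le q^*$, and hence $\|\hat\theta^{(\check q)}-\theta\|_2\le3R_{q^*}$. Also $f^{(1)}/f\to1$ uniformly. Therefore $\int(\hat f-f)^2\le CR_{q^*}^2$.

We now bound $R_{q^*}$. In this run $\delta^{-q^*}\le Cp$, because $q^*-q_0\le1/L$ and $\delta\geq n^{-C}$. Put $p'=L^{23}p$ and suppose that
$$m\mathcal I_{\underline B}(p')\ge16L^{10}.\tag{5.15}$$
Then $p'\le m$, since $\mathcal I_{\underline B}(p')\le1/p'$, so Step 1 does not stop the run. By (5.8), every scale in Step 2 with $\tau/\delta\ge a_{p'}$ is admissible. Rounding $b$ in (3.1) up to a power of two gives $J^2\ge\mathcal I_{\underline B}(p')/4$. Hence the run continues, by Lemma 5.6.

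By Lemma 5.1(b), (5.15) holds whenever $p\le L^{-C}p_n(\underline B)$. Thus, when the run stops,
$$R_{q^*}^2\le CL^2p^{-2s}\le L^Kp_n(\underline B)^{-2s}.$$

Finally, **A1** gives $a_p\le p^{s+1/2}$ for large $p$. So $\mathcal I_{\underline B}(p)\ge\underline B^2(1)Q(p^{s+1/2})$, and $p_n(\underline B)\ge ca_n^{2/(2s+1)}$. Since $a_n\ge c\sqrt n$, the last claim follows. ∎

**Proof of Theorem 3.2.** Let $h$ be supported on lags $1,\dots,2p$, with $\|h\|_2\le c_0p^{-s}$. Then $\|h\|_1\le1/2$ for large $p$, and $\theta=\ln(1+h)$ satisfies
$$\|\theta I_{[N,\infty)}\|_2\le\sum_{k\ge N/(2p)}\|h\|_2\|h\|_1^{k-1}\le Cc_0N^{-s}.$$
So $\theta\in\Theta$ if $c_0$ is small enough. On $\Theta$, the $L^2$ distances between the functions $f$, the sequences $\theta$ and the filters $\varphi$ are comparable.

For the first bound take $\varphi(z)=1+c_0n^{-s}z^N$, $n\le N<2n$. These $n$ filters give the same law of $(X_1,\dots,X_n)$, while their spectral densities are $cn^{-s}$ apart. This proves the first bound.

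For the second, let $g\in L^r$ be the density of $Z$. Taking $b=p^{s+1/2}$ in (3.1), and using $\mathcal I_H(p)\le 2/p$, shows that $n^c\le p_n(H)\le2n$. By Lemma 5.1(b), we may choose $p=\lceil L^Cp_n(H)\rceil$ with $n\mathcal I_H(p)\le L^{-3}$. Put $\delta=p^{-s-1/2}$.

The Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) provides $2^{p/8}$ binary words of length $p$ at mutual Hamming distance at least $p/8$. At least $e^{cp}$ of them have the same number of ones. For each such word $v$ take
$$\varphi(z)=1+c_0\delta\sum_{j=1}^pv_jz^j.$$
The resulting spectral densities are $cp^{-s}$ apart.

The law of $S_t=X_t-Z_t$ does not depend on $v$. Let $\mu$ be a median of it. Lemma 5.2 gives $P(|S_t-\mu|>2^ia_p\delta)\le CpQ(2^ia_p)$. Since $H(2\tau)\le2H(\tau)$,
$$EH^2(|S_t-\mu|)\le C\sum_{i\ge0}\min\{p\mathcal I_H(p),2^{-i\gamma}\}\le C\{Lp\mathcal I_H(p)+1/n\}.\tag{5.16}$$

Define the reference density and likelihood ratios
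$$\bar g(x)=(1-n^{-1})g(x-\mu)+\frac1{n\pi(1+x^2)},\qquad W_t=\frac{g(Z_t)}{\bar g(X_t)}.$$
Since $g\in L^r$ and $E|X_t|^\gamma\le C$, we have $EW_t^c\le Cn^c$ for some $c>0$. Hence $E\{\ln W_t\,I(W_t>n^K)\}\le1/n$ for a large $K$. For $w\le n^K$, use $w\ln w-w+1\le CL(\sqrt w-1)^2$. Conditioning on the past then gives
$$E\ln W_t\le CL\{EH^2(|S_t-\mu|)+1/n\}.$$

Condition on $(Z_t)_{t\le0}$ and apply the chain rule. By (5.16), the Kullback–Leibler divergence of the law of the sample from $\bar g^{\otimes n}$ is at most
$$CL\{nLp\mathcal I_H(p)+1\}=o(p).$$
Fano's inequality bounds the average probability of identifying $v$ by $\{o(p)+\ln2\}/(cp)\to0$. This proves the second bound. ∎

**Proof of Theorem 3.3.** If $Z$ has an atom, Lemma 5.1(c) gives $\mathcal I_{\underline B}(p)\asymp1/p$. This proves part 1.

Assume **A2**. Then $g\in L^r$ for some $r>1$. To bound the $L^2$ increment of $\sqrt g$ over a shift of size at most $\tau$, integrate directly within $2\tau$ of each singularity and use the derivative elsewhere. For $\tau\le1/2$ this gives $H^2(\tau)\le C\tau^\beta$ if $\beta<2$, and $H^2(\tau)\le C\tau^2\ln(1/\tau)$ if $\beta=2$. Only scales $\tau\geq n^{-C}$ enter $p_n(H)$. Theorem 3.2 and Lemma 5.1(b) therefore give the lower bound in part 2.

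For $\beta=2$, monotonicity of $Q(x)$ and $x^2Q(x)$ gives $\mathcal I_{\omega_2}(p)=Q(p^{s+1/2})$ for large $p$. The upper bound is then the last claim of Theorem 3.1.

For $\beta<2$, by Lemma 5.1(c) it suffices to show that $B(\tau)\ge c\tau^{\beta/2}$ for small $\tau$. Take $x_i$ with $\beta_i=\beta$, and put $r=(\beta-1)/2<1/2$. Since $u_0$ is $1/2$-Hölder,
$$\sqrt{g(x_i+\tau z)}=c_0+\tau^r\{v(z)+o(1)\}$$
in $L^2(e^{-(z-z_0)^2/2}dz)$ for every fixed $z_0$. Here $v(z)=c_+z_+^r+c_-(-z)_+^r$ is non-constant, and we may take $c_0=0$ when $r\le0$.

Let $\mathcal G$ denote convolution with $e^{-z^2/2}$. If $c_0=0$, then $v\ge0$ and
$$\tau^{-\beta/2}A_\tau(x_i+\tau z_0)\to\{\mathcal G(v^2)(z_0)\}^{1/2}.$$
If $c_0>0$, then
$$\tau^{-\beta/2}\{A_\tau(x_i+\tau z_0)-(2\pi)^{1/4}c_0\sqrt\tau\}\to(2\pi)^{-1/4}\mathcal Gv(z_0).$$
Gaussian convolution is injective on tempered distributions, so neither limit is constant in $z_0$. The mean value theorem gives $B(\tau)\ge c\tau^{\beta/2}$, which proves part 2.

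With tail index $\alpha$, we have $a_p\asymp p^{1/\alpha}$. Up to constants, the supremum defining $\mathcal I_{\omega_\beta}(p)$ is attained at $b=a_p$ if $\beta\le\alpha$, and at $b=p^{s+1/2}$ otherwise. Hence
$$\mathcal I_{\omega_\beta}(p)\asymp p^{-1-(\alpha\wedge\beta)(s+1/2-1/\alpha)},$$
which proves (3.2). ∎
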